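\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,upgreek}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bn}{\mathbf n}

\begin{document}
\title[Discretization error over long horizons]{Discretization error of regularized reinforcement learning over long horizons: sharp bounds for drift-controlled elliptic diffusions}
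\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the time-discretization error of entropy-regularized reinforcement learning grows with the horizon. The state is a uniformly elliptic diffusion with controlled drift, on a torus of side $R$ or on $\R^d$ (the case $R=\infty$). The coefficients are bounded in $C^2$, and the reward is bounded and Lipschitz. For small step $h$, small discount rate $\beta$ and large $R$, the worst-case value error per unit time has exact order
\[
\min\{1,\ h\beta^{-1/2},\ hR^d\}
\]
at every temperature $\lambda\le1$. This is also the order of the worst-case loss of the discrete optimal policy in the classical control problem, when the temperature is chosen optimally. Thus the critical horizon on $\R^d$ is $h^{-2}$. On a torus the error is bounded uniformly in the horizon by $h$ times the volume, however slowly the system mixes, and a space-filling maze attains this bound.
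\end{abstract}

\maketitle

\textit{Key words:} stochastic control, reinforcement learning, vanishing discount, convergence rate, lower bounds.

\medskip
\textit{AMS subject classifications:} 93E20, 60J60, 49L20, 90C40.

\tableofcontents

\section{Introduction}

This paper concerns discounted control of a diffusion when the discount rate $\beta$ is small, so that decisions are judged over a long horizon $1/\beta$. A reinforcement learning (RL) algorithm observes such a system at multiples of a step $h$ and holds each action until the next observation. With entropy regularization at temperature $\lambda$, its target is the optimal policy $\pi_h^*$ of a regularized Markov decision process (MDP). We ask how small $h$ must be, for a given horizon, if $\pi_h^*$ is to perform well in continuous time.

Write $V_h$, $V$ and $v$ for the optimal values of the regularized MDP, the regularized continuous problem and the classical problem. Write $V[\pi]$ and $v[\pi]$ for the continuous-time performance of a policy $\pi$, with and without entropy. For an $N$-dimensional action space, Pham, Zhang and Zhu \cite[Theorem 1.1 and Theorem 6.5]{PZZ} give the estimates
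\begin{equation}\label{eq:PZZ}
\begin{gathered}
\|V-V_h\|_\infty+\|V-V[\pi_h^*]\|_\infty\le C\lambda^{-N}h|\ln h|,\\
\|v-v[\pi_h^*]\|_\infty\le C\lambda|\ln\lambda|+C\lambda^{-N}h|\ln h|.
\end{gathered}
\end{equation}
They assume that $\beta$ exceeds a threshold determined by the Lipschitz constants of the dynamics. Their horizon is therefore short.

For small $\beta$ the gradient of the value function can be as large as $1/\beta$. Even with a first-order consistency estimate, the comparison principle then bounds the error per unit time only by $h/\beta$. This suggests that the horizon should stay below $1/h$. On a compact state space one could use a mixing time in place of $1/\beta$, but mixing times can be exponential in the diameter. We show that neither approach gives the right answer.

\medskip
\noindent{\bf Contributions.}
Let the state space be $\T_R=\R^d/R\Z^d$ with $R\in[1,\infty]$, where $\T_\infty=\R^d$. For $h,\beta,\lambda\in(0,1]$ set
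\begin{equation}\label{eq:delta}
\ell:=\min\{\beta^{-1/2},R^d\},\qquad \delta:=h\ell,\qquad \bar\delta:=\min\{\delta,1\}.
\end{equation}
We multiply errors by $\beta$, so that they are measured per unit time. The assumptions (H1)--(H3) are stated in Section \ref{sec:pre}. They require uncontrolled, uniformly elliptic noise, $C^2$ coefficients and a bounded Lipschitz reward, with all bounds given by one constant $M$. No stability assumption is made.

\begin{theorem}[Upper bounds]\label{thm:upper}
Assume {\rm(H1)--(H3)}. There are $c,C>0$, depending only on $d,N,M$, such that for all $h,\beta,\lambda\in(0,1]$ and $R\in[1,\infty]$ with $\delta\le c$,
\begin{gather*}
\beta\|V-V_h\|_\infty\le C\delta,\qquad
\beta\|V-V[\pi_h^*]\|_\infty\le \frac{C\delta^2}{\delta+\beta\lambda},\\
\beta\|v-v[\pi_h^*]\|_\infty\le C\delta+C\lambda\ln(2\ell/\lambda).
\end{gather*}
\end{theorem}

Our main result says that these bounds have the right dependence on the horizon and on the volume.

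\begin{theorem}[Lower bounds]\label{thm:lower}
For each $d\ge1$ there are $M,c>0$ with the following property. Let $h,\beta\in(0,c]$, $R\in[1/c,\infty]$ and $\lambda\in(0,1]$.
\begin{enumerate}
\item[(a)] There is a problem on $\T_R$ satisfying {\rm(H1)--(H3)}, with $\sigma=I_d$ and action space $[0,1]^2$, for which
\[
\beta\|V-V_h\|_\infty\ge c\bar\delta,\qquad
\beta\|v-v[\pi_h^*]\|_\infty\ge c\bar\delta,\qquad
\beta\|V-V[\pi_h^*]\|_\infty\ge \frac{c\bar\delta^2}{\bar\delta+\lambda}.
\]
\item[(b)] If $R=\infty$, there is also such a problem for which
\[
\beta\|V-V[\pi_h^*]\|_\infty\ge \frac{c\bar\delta^2}{\bar\delta+\beta\lambda}.
\]
\end{enumerate}
The drifts are smooth. If $\lambda\le|\ln h|^{-2}$, they can be chosen with $C^3$ norm at most $M$.
\end{theorem}

The two theorems have the following consequences, for $N=2$ and $M$ large enough.

First, they identify the best rate that tuning the temperature can achieve, a question discussed in \cite[Remark 6.1]{PZZ}. In the range of Theorem \ref{thm:lower},
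\[
\inf_{\lambda\in(0,1]}\ \sup_{\text{problems}}\ \beta\|v-v[\pi_h^*]\|_\infty\asymp\min\{1,\ h\beta^{-1/2},\ hR^d\}.
\]
For the upper bound take $\lambda=h^2$, and use the trivial bound $2M$ when $\delta$ is not small.

Second, on $\R^d$ put $\Delta:=h\beta^{-3/2}$. For small $\beta$ and $h\le c\sqrt\beta$, the worst cases of $\|V-V_h\|_\infty$ and $\|V-V[\pi_h^*]\|_\infty$ have orders $\Delta$ and $\Delta^2/(\Delta+\lambda)$. As $h\to0$, these errors per unit time vanish uniformly over the class if and only if $1/\beta=o(h^{-2})$. For the discount factor $\gamma=e^{-\beta h}$ of the MDP, the condition reads $1-\gamma\gg h^3$. No choice of $\lambda\le1$ moves this threshold.

Third, on a torus a step $h\ll R^{-d}$ is sufficient for all horizons at once, and it is also necessary. In particular, for $d\ge2$ the volume cannot be replaced by the diameter.

The examples in Theorem \ref{thm:lower} depend on the parameters. In Appendix \ref{sec:fixed} we give one fixed smooth problem on $\R$ for which all three errors per unit time are at least $1$ whenever $h$ is small, $\lambda\le1$ and $\beta\le ch^2/\ln^2(h\lambda)$.

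A fixed $\beta>1$ reduces to $\beta=1$ by a change of time. So Theorem \ref{thm:upper} also removes the factor $\lambda^{-N}|\ln h|$ from \eqref{eq:PZZ}. Two questions are not settled here. On a finite torus, our bounds for $V-V[\pi_h^*]$ are of the same order only when $\lambda=O(\delta)$. We also do not study the continuous optimal policy inside the MDP.

The upper bounds start from the fact that $\pi_h^*$ is exactly optimal for a continuous problem with a perturbed reward. The perturbation is $h$ times the local size of the value gradient. We then show that this size averages at most $C\ell$ along the relevant trajectories. For the lower bounds, the controller has to track a phase that moves with the state. Holding the action creates a drift error of order $h$, which accumulates along a corridor of length $\ell$. A corridor of length $cR^d$ fits into the torus if it is folded like a Peano curve.

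\medskip
\noindent{\bf Related works.}
The closest work is \cite{PZZ}, from which we take the setting and the comparison of policies through their performance. We do not use its error estimates. The exploratory formulation is due to Wang, Zariphopoulou and Zhou \cite{WZZ}, and the bias $\lambda|\ln\lambda|$ at fixed discount is from \cite{TZZ}. Rates for piecewise constant controls and sampled policies at a fixed horizon appear in \cite{Kry99,JPR,BK,JOZ}. Zhu, Zhang and Zhang \cite{ZZZ} obtain sharp estimates, including the effect of the discount, for linear-quadratic problems.

For the average-cost criterion, Pradhan and Y\"uksel \cite{PY} and Bayraktar, Kara, Pradhan and Y\"uksel \cite{BKPY} prove near-optimality of discrete-time policies under Lyapunov conditions. Our results describe long horizons without such conditions. Blanchet, Hao and Xu \cite{BHX} study a different quantity, the learning regret relative to an Euler model. Their bound is exponential in the horizon, and an example with unbounded drift shows that this is sharp under their assumptions. They also use the familiar principle that policy loss is quadratic in the error of the critic, which lies behind the term $\delta^2/(\beta\lambda)$.

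Several of our arguments have discrete precedents. The gain from $\beta^{-2}$ to $\beta^{-3/2}$ is a version of the total variance argument used for sample complexity by Azar, Munos and Kappen \cite{AMK}. The volume bound is analogous to O'Cinneide's theorem \cite{OC}: under relative perturbations, the sensitivity of a stationary distribution is controlled by the number of states. See \cite{TVW,Zuc} for later perturbation bounds. Separating the pieces of a Peano curve by gaps goes back to Osgood \cite{Osg}. Our way of prescribing the solution of the MDP is a form of reward shaping \cite{NHR}.

\medskip
\noindent{\bf Outline.}
Section \ref{sec:pre} fixes the notation and assumptions. Section \ref{sec:reg} rewrites the MDP as a perturbed continuous problem. Section \ref{sec:err} proves Theorem \ref{thm:upper}, and Section \ref{sec:low} proves Theorem \ref{thm:lower}. Appendix \ref{sec:fixed} contains the fixed example.

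\section{Preliminaries}\label{sec:pre}

\subsection{The control problems}
The state follows $dX_t=b(X_t,\nu_t)\,dt+\sigma(X_t)\,dB_t$, where the control $\nu_t$ takes values in $U$. The running reward is $r(x,u)$. Functions on $\T_R$ are identified with periodic functions on $\R^d$. We assume the following for some $M\ge1$.
\begin{enumerate}
\item[(H1)] $U\subset\R^N$ is compact and has volume $1$.
\item[(H2)] $\Sigma:=\sigma\sigma^T\ge M^{-1}I_d$. The norms $\|\sigma\|_{C^2}$, $\sup_u\|b(\cdot,u)\|_{C^2}$, $\|r\|_\infty$ and the Lipschitz constants of $b$ and $r$ in $(x,u)$ are at most $M$.
\item[(H3)] $|U\cap B_s(u)|\ge M^{-1}s^N$ for all $u\in U$ and $s\in(0,1]$.
\end{enumerate}
Unit volume is a normalization. Condition (H3) follows from the cone condition in \cite{PZZ}, and we use it only for the last estimate of Theorem \ref{thm:upper}. In Sections \ref{sec:pre}--\ref{sec:err}, the constants $c,C$ depend only on $d,N,M$. We write $\uppi=3.14\ldots$ to distinguish the number from policies.

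A feedback policy $\pi(x,\cdot)$ is a measurable family of probability densities on $U$. Put
\[
f^\pi(x):=\int_U f(x,u)\pi(x,u)\,du,\qquad \cH^\pi(x):=\int_U\pi\ln\pi\,du\ge0,
\]
and
\[
\cA:=\tfrac12\Sigma:\nabla^2,\qquad \cL^u:=\cA+b(\cdot,u)\cdot\nabla,\qquad \cL^\pi:=\cA+b^\pi\cdot\nabla .
\]
For any bounded measurable drift $\mathfrak b$, Girsanov's theorem defines the diffusion with generator $\cL=\cA+\mathfrak b\cdot\nabla$. Its \emph{occupation measure} from $x$ is the probability measure
\[
\mu_x:=\beta\int_0^\infty e^{-\beta t}\,\mathbb P_x(X_t\in\cdot)\,dt
\]
on $\T_R$. It\^o's formula gives
\begin{equation}\label{eq:dynkin}
\beta f(x)=\int(\beta-\cL)f\,d\mu_x\qquad\text{for }f\in C_b^2 .
\end{equation}
We write $\mu_x^\pi$ when $\cL=\cL^\pi$. The performance of $\pi$ is defined by
\[
\beta V[\pi](x)=\int(r^\pi-\lambda\cH^\pi)\,d\mu_x^\pi,\qquad \beta v[\pi](x)=\int r^\pi\,d\mu_x^\pi .
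\]

We use the following standard facts; see \cite{Kry80,TZZ}. The optimal values $V$ and $v$ belong to $C_b^2$, are bounded by $M/\beta$, and solve
\begin{equation}\label{eq:HJB}
(\beta-\cA)V=\lambda\ln\int_U e^{(r+b\cdot\nabla V)/\lambda}\,du,\qquad
(\beta-\cA)v=\max_{u\in U}\,(r+b\cdot\nabla v).
\end{equation}
The policy $\pi^*\propto e^{(r+b\cdot\nabla V)/\lambda}$ attains $V$, and a measurable maximizer $\mathrm u^*(x)$ attains $v$. We also use the Gibbs identity: if $q$ is bounded and $\pi_q\propto e^{q/\lambda}$, then
\begin{equation}\label{eq:gibbs}
\lambda\ln\int_Ue^{q/\lambda}\,du=q^\pi-\lambda\cH^\pi+\lambda\KL(\pi\|\pi_q).
\end{equation}

\subsection{The regularized MDP}
Let $P_t^u$ and $P_t$ be the semigroups of $\cL^u$ and $\cA$. Set $T_t^u:=e^{-\beta t}P_t^u$ and $T_t:=e^{-\beta t}P_t$. In the MDP, an action $\nu_j\sim\pi(Y_{jh},\cdot)$ is held on $[jh,(j+1)h)$, and the objective is
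\[
\E\sum_{j\ge0}e^{-\beta jh}\,h\,\big(r(Y_{jh},\nu_j)-\lambda\cH^\pi(Y_{jh})\big).
\]
The soft Bellman operator is a contraction \cite[Section 3]{PZZ}. The optimal value $V_h$ is the unique bounded solution of the first equation below, and the optimal policy is given by the second:
\begin{equation}\label{eq:bellman}
V_h=\lambda h\ln\int_U\exp\Big(\frac{hr+T_h^uV_h}{\lambda h}\Big)du,\qquad
\pi_h^*\propto\exp\Big(\frac{hr+T_h^uV_h}{\lambda h}\Big).
\end{equation}
We have $\|V_h\|_\infty\le hM/(1-e^{-\beta h})\le2M/\beta$.

\subsection{Density estimates}
Under (H2), the transition densities $\rho_t(y|x)$ of $P_t$ and $P_t^u$ on $\R^d$ satisfy
\begin{equation}\label{eq:gauss}
|\nabla_x^j\rho_t(y|x)|\le Ct^{-(d+j)/2}e^{-c|x-y|^2/t}\qquad(0<t\le4,\ j=0,1,2),
\end{equation}
and $\rho_1(y|x)\ge c$ for $|x-y|\le3$; see \cite{Fri,MPZ}.

\begin{lemma}[Comparison of occupation measures]\label{lem:occ}
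There is $\kappa=\kappa(d,M)\ge1$ such that, for each $s\in(0,1]$, the occupation measure $\mu$ of any drift bounded by $M$ satisfies
\[
\mu(B_1(y))\le C_s\,e^{\kappa|y-z|}\,\mu(B_s(z))\qquad\text{for all }y,z\in\T_R .
\]
\end{lemma}

\begin{proof}
Start within distance $2$ of a point $z'$. The driftless process lies in $B_s(z')$ at time $1$ with probability bounded below. By Girsanov's theorem and the Cauchy--Schwarz inequality, so does the process with drift, say with probability at least $c_s$.

Let $n=\lfloor|y-z|\rfloor+1$, and follow a chain of unit balls from $y$ to $z$. From any point of $B_1(y)$, the process lies in $B_s(z)$ at time $n$ with probability at least $c_1^{n-1}c_s$. The Markov property and $\beta\le1$ give $\mu(B_s(z))\ge e^{-n}c_1^{n-1}c_s\,\mu(B_1(y))$.
\end{proof}

\section{Regularity properties of the MDP}\label{sec:reg}

In this section we show that $\pi_h^*$ is the optimal policy of a nearby continuous problem. By \eqref{eq:bellman} and \eqref{eq:gauss}, $V_h$ is Lipschitz, with a constant that may for now depend on all the parameters. Define
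\[
W:=\frac1h\int_0^hT_sV_h\,ds,\qquad G:=\frac{V_h-T_hV_h}{h},\qquad
Q(\cdot,u):=\frac{(T_h^u-T_h)V_h}{h},\qquad \eta:=Q-b\cdot\nabla W .
\]
Since $\|\nabla^2T_sV_h\|_\infty\le Cs^{-1/2}\Lip(V_h)$, we have $W\in C_b^2$ and $(\beta-\cA)W=G$. Subtracting $T_hV_h$ in \eqref{eq:bellman} gives
\begin{equation}\label{eq:W}
(\beta-\cA)W=G=\lambda\ln\int_Ue^{(r+\eta+b\cdot\nabla W)/\lambda}\,du,\qquad
\pi_h^*\propto e^{(r+\eta+b\cdot\nabla W)/\lambda}.
\end{equation}
This is the first equation of \eqref{eq:HJB} with reward $r+\eta$. A bound on $\|\eta\|_\infty$ would lose too much, so we estimate $\eta$ by the weight
\begin{equation}\label{eq:omega}
\omega(x):=\sup_y\,e^{-\kappa|x-y|}\big(1+|\nabla W(y)|\big).
\end{equation}
Note that $\omega\ge1+|\nabla W|$ and $\omega(y)\le e^{\kappa|x-y|}\omega(x)$.

\begin{proposition}[Size of the reward perturbation]\label{prop:reg}
Assume {\rm(H1)(H2)}. There is $h_0=h_0(d,M)>0$ such that, for $h\le h_0$ and $\beta,\lambda\in(0,1]$,
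\[
|\nabla^2W|\le C\omega,\qquad |\eta(\cdot,u)|\le Ch\,\omega,\qquad \|W-V_h\|_\infty\le Ch/\beta .
\]
\end{proposition}

\begin{proof}
Write $\|f\|_\omega:=\|f/\omega\|_\infty$. By \eqref{eq:gauss}, $\|\nabla^jP_tf\|_\omega\le Ct^{-j/2}\|f\|_\omega$ for $j\le2$ and $t\le4$. For $j=1,2$ we may subtract $f(x)$ under the integral, which gives $\|\nabla^jP_tf\|_\omega\le Ct^{(1-j)/2}\|\nabla f\|_\omega$. The same bounds hold for $T_t$ and $T_t^u$. The identities $\partial_tP_t=P_{t/2}\cA P_{t/2}$ and $\partial_t^2P_t=P_{t/3}(\cA P_{t/3})^2$ then yield
\begin{equation}\label{eq:tt}
\|\partial_t^2\nabla T_tf\|_\omega\le Ct^{-2}\|\nabla f\|_\omega,\qquad
\|\partial_t^2T_tf\|_\infty\le Ct^{-2}\|f\|_\infty .
\end{equation}
Write $b_u=b(\cdot,u)$. Duhamel's formula and iteration of $V_h=hG+T_hV_h$ give
\begin{align}
Q(\cdot,u)&=\frac1h\int_0^hT^u_{h-s}(b_u\cdot\nabla T_sV_h)\,ds,\label{eq:duh}\\
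V_h&=h\sum_{j<n}T_{jh}G+T_{nh}V_h\qquad(n\ge1).\label{eq:iter}
\end{align}

\noindent{\bf Step 1.} We bound second derivatives by first derivatives. The quantities
\[
D_1:=1+\|\nabla V_h\|_\omega,\qquad D_2:=\frac1h\int_0^h\|\nabla^2T_sV_h\|_\omega\,ds
\]
are finite. By \eqref{eq:W}, $\nabla G$ is the average of $\nabla_x(r+Q)$ under $\pi_h^*$. Hence \eqref{eq:duh} gives $\|\nabla G\|_\omega\le C(D_1+D_2)$. For $nh\le2$, \eqref{eq:iter} gives
\[
D_2\le\int_0^{nh}\|\nabla^2T_tG\|_\omega\,dt+C(nh)^{-1/2}D_1\le C\sqrt{nh}\,(D_1+D_2)+C(nh)^{-1/2}D_1 .
\]
Fix $\tau\in(0,1]$ with $C\sqrt{2\tau}\le\frac12$. For $h\le\tau$, choose $n$ with $nh\in[\tau,2\tau]$. Then $D_2\le CD_1$, and so
\begin{equation}\label{eq:step1}
\|\nabla G\|_\omega+\|\nabla^2W\|_\omega\le CD_1 .
\end{equation}

\noindent{\bf Step 2.} We compare $W$ with $V_h$. For $t\in[0,h]$ let $I_t:=T_t-I-\frac th(T_h-I)$, so that
\[
T_tV_h-V_h=-tG+I_tV_h .
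\]
The function $I_tT_{jh}f$ is the error of linear interpolation of $s\mapsto T_sf$ on $[jh,(j+1)h]$. By \eqref{eq:tt} for $j\ge1$, and directly for $j=0$,
\[
\|\nabla I_tT_{jh}f\|_\omega\le C(1+j)^{-2}\|\nabla f\|_\omega\qquad(jh\le2).
\]
Apply this to \eqref{eq:iter} with $nh\in[1,2]$. We get
\begin{equation}\label{eq:step2}
\|\nabla(T_tV_h-V_h)\|_\omega\le Ch\|\nabla G\|_\omega+Ch^2\|\nabla V_h\|_\omega\le ChD_1 .
\end{equation}
Averaging in $t$ and using $\|\nabla W\|_\omega\le1$ gives $D_1\le2+ChD_1$. Thus $D_1\le4$ for small $h$, and the first claim follows from \eqref{eq:step1}.

The first claim and the interpolation inequality $\|\nabla W\|_\infty^2\le C\|W\|_\infty\|\nabla^2W\|_\infty$ imply $\omega\le C/\beta$. By \eqref{eq:W} and \eqref{eq:duh}, $|G|\le C\omega\le C/\beta$. Repeat the proof of \eqref{eq:step2} in the supremum norm and without the gradient. This gives
\[
\|T_tV_h-V_h\|_\infty\le Ch\|G\|_\infty+Ch^2\|V_h\|_\infty\le Ch/\beta,
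\]
which proves the third claim.

\smallskip
\noindent{\bf Step 3.} We estimate $\eta$. With $g:=b_u\cdot\nabla W$, formula \eqref{eq:duh} gives
\[
\eta(\cdot,u)=\frac1h\int_0^hT^u_{h-s}\big(b_u\cdot\nabla(T_sV_h-W)\big)\,ds+\frac1h\int_0^h(T_t^ug-g)\,dt .
\]
The first term is bounded by $Ch\omega$, by \eqref{eq:step2}. Since $G$ and $\Sigma$ are Lipschitz, $W\in W^{3,p}_{\rm loc}$ for every finite $p$ \cite[Theorem 9.19]{GT}, and
\[
(\cA-\beta)\partial_iW=-\partial_iG-\tfrac12\partial_i\Sigma:\nabla^2W\qquad\text{a.e.}
\]
Together with \eqref{eq:step1} and $\|b_u\|_{C^2}\le M$, this gives $|(\cL^u-\beta)g|\le C\omega$ a.e. The It\^o--Krylov formula \cite[Section 2.10]{Kry80} now yields $|T_t^ug-g|\le Ct\omega$, and the second claim follows.
\end{proof}

\section{Error estimates}\label{sec:err}

The weight $\omega$ can be of order $1/\beta$. The next lemma shows that its average along a trajectory is much smaller.

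\begin{lemma}[Average size of the gradient]\label{lem:avg}
In the setting of Proposition \ref{prop:reg}, let $\cL=\cA+\mathfrak b\cdot\nabla$ with $|\mathfrak b|\le M$ on $\T_R$. Let $\mu=\mu_x$ be its occupation measure, and put $F:=1+\int(\cL W)^+d\mu$. Then
\[
\int\omega^2\,d\mu\le CF/\beta,\qquad \int\omega\,d\mu\le C\ell F .
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} We claim that for every interval $I$ of positive length,
\begin{equation}\label{eq:level}
\int_{\{W\in I\}}|\nabla W|^2\,d\mu\le C|I|F .
\end{equation}
Choose $\varphi\in C^2(\R)$ with $\varphi''\ge\one_I$ and $-2|I|\le\varphi'\le0$. By \eqref{eq:dynkin} and $\|W\|_\infty\le2M/\beta$,
\[
\int\Big(\varphi'(W)\cL W+\tfrac12\varphi''(W)|\sigma^T\nabla W|^2\Big)d\mu
=\beta\int\big(\varphi(W)-\varphi(W(x))\big)\,d\mu\le8M|I| .
\]
Since $\varphi'(W)\cL W\ge-2|I|(\cL W)^+$, this proves \eqref{eq:level}. In particular $\int|\nabla W|^2d\mu\le CF/\beta$.

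\smallskip
\noindent{\bf Step 2.} Let $(x_j)$ be a maximal $1$-separated subset of $\T_R$, so that the balls $B_1(x_j)$ cover $\T_R$. On the union of the balls with $\omega(x_j)\le4$ we have $\omega\le C$. This union contributes at most $C$ to both integrals.

Fix $j$ with $\omega(x_j)>4$. Let $y_j$ attain the supremum in \eqref{eq:omega} at $x_j$, and put $d_j:=|x_j-y_j|$. Then
\[
g_j:=1+|\nabla W(y_j)|=e^{\kappa d_j}\omega(x_j)\ge\omega(y_j).
\]
By Proposition \ref{prop:reg}, $|\nabla^2W|\le Cg_j$ on $B_1(y_j)$. So there is $s=s(d,M)\in(0,1]$ such that $g_j/2\le|\nabla W|\le2g_j$ on $B_s(y_j)$. Lemma \ref{lem:occ} gives
\begin{equation}\label{eq:ball}
\int_{B_1(x_j)}\omega^i\,d\mu\le C\,e^{-(i-1)\kappa d_j}\,g_j^i\,\mu(B_s(y_j)),\qquad i=1,2 .
\end{equation}

For $i=2$, the right side is at most $C\int e^{-\kappa|y-x_j|}|\nabla W(y)|^2\mu(dy)$. Since $\sum_je^{-\kappa|y-x_j|}\le C$, summation proves the first estimate. As $F\ge1$, it follows that $\int\omega\,d\mu\le C\beta^{-1/2}F$.

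For $i=1$, observe that $W$ maps $B_s(y_j)$ into an interval of length $4g_j$. Thus \eqref{eq:level} gives $g_j^2\mu(B_s(y_j))\le Cg_jF$, and the right side of \eqref{eq:ball} is at most $CF$. If $R<\infty$, there are at most $CR^d$ balls. Hence $\int\omega\,d\mu\le CR^dF$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $h\le\delta\le c$, Proposition \ref{prop:reg} applies. Fix a starting point $x$.

\smallskip
\noindent{\bf Step 1.} We first prove bounds of order $\delta$. Let $\pi\in\{\pi^*,\pi_h^*\}$, $\mu:=\mu_x^\pi$ and $J:=\int\omega\,d\mu<\infty$. By \eqref{eq:W} and \eqref{eq:gibbs},
\begin{equation}\label{eq:Wpi}
(\beta-\cL^\pi)W=r^\pi+\eta^\pi-\lambda\cH^\pi+\lambda\KL(\pi\|\pi_h^*).
\end{equation}
Hence $\cL^\pi W\le C+Ch\omega+\lambda\cH^\pi$. For $\pi=\pi^*$ we have $\lambda\int\cH^\pi d\mu=\int r^\pi d\mu-\beta V(x)\le2M$. For $\pi=\pi_h^*$, integrating \eqref{eq:Wpi} gives $\lambda\int\cH^\pi d\mu\le3M+ChJ$.

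In both cases $F\le C(1+hJ)$, so Lemma \ref{lem:avg} gives $J\le C\ell+C\delta J$. For small $\delta$ we conclude that $J\le C\ell$ and $F\le C$. Therefore
\begin{equation}\label{eq:eta}
\int|\eta^\pi|\,d\mu\le C\delta,\qquad \int\omega^2\,d\mu\le C/\beta .
\end{equation}
Now integrate \eqref{eq:Wpi} for each of the two policies, using \eqref{eq:dynkin}. We obtain
\begin{equation}\label{eq:sandwich}
\beta W-C\delta\le\beta V[\pi_h^*]\le\beta V\le\beta W+C\delta .
\end{equation}
Since $\beta\|W-V_h\|_\infty\le Ch$, the first estimate follows. So does $\beta\|V-V[\pi_h^*]\|_\infty\le C\delta$.

\smallskip
\noindent{\bf Step 2.} We next prove the quadratic bound. Let $\pi=\pi_h^*$, $\mu=\mu_x^\pi$, $E:=W-V$ and $\Gamma:=\lambda\KL(\pi_h^*\|\pi^*)\ge0$. By \eqref{eq:HJB} and \eqref{eq:gibbs}, $(\beta-\cL^\pi)V=r^\pi-\lambda\cH^\pi+\Gamma$. Thus
\[
\int\Gamma\,d\mu=\beta(V-V[\pi_h^*])(x)\le C\delta,\qquad (\beta-\cL^\pi)E=\eta^\pi-\Gamma .
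\]
Apply \eqref{eq:dynkin} to $E^2$, and use \eqref{eq:eta} and \eqref{eq:sandwich}:
\[
\int|\sigma^T\nabla E|^2\,d\mu\le2\|E\|_\infty\int(|\eta^\pi|+\Gamma)\,d\mu\le C\delta^2/\beta .
\]
Tilting a probability density by $e^g$ produces relative entropy $\int_0^1t\Var_t(g)\,dt\le\frac12\|g\|_\infty^2$, where $\Var_t$ is the variance under the tilt $e^{tg}$. Here $\pi_h^*\propto e^{(\eta+b\cdot\nabla E)/\lambda}\pi^*$, so
\[
\int\Gamma\,d\mu\le\frac C\lambda\int\big(h^2\omega^2+|\nabla E|^2\big)d\mu\le\frac{C\delta^2}{\beta\lambda}.
\]
Together with Step 1, this proves the second estimate.

\smallskip
\noindent{\bf Step 3.} Finally we treat the classical problem. The function $r+b\cdot\nabla W$ is $C\omega$-Lipschitz in $u$. Restrict the integral in \eqref{eq:W} to a ball of radius $\lambda/\omega$ and use (H3). For every $u$ this gives
\begin{equation}\label{eq:classical}
(\beta-\cL^u)W\ge r(\cdot,u)-Ch\omega-C\lambda\ln(2\omega/\lambda).
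\end{equation}
Let $\mu$ be the occupation measure of $\mathrm u^*$ from $x$, and let $J=\int\omega\,d\mu$. By Jensen's inequality, $F\le C(1+hJ+\lambda\ln(2J/\lambda))$. For small $\delta$, Lemma \ref{lem:avg} then gives
\[
J\le C\ell\big(1+\lambda\ln(2J/\lambda)\big).
\]
The right side is at most $C\ell\sqrt J$, so $J\le C\ell^2$. With $\Theta:=\lambda\ln(2\ell/\lambda)$, it follows that $\lambda\ln(2J/\lambda)\le C\Theta$ and $hJ\le C(\delta+\Theta)$. Integrating \eqref{eq:classical} at $u=\mathrm u^*$ gives $\beta v\le\beta W+C(\delta+\Theta)$. Since $v[\pi_h^*]\ge V[\pi_h^*]$, the last estimate follows from \eqref{eq:sandwich}.
\end{proof}

\section{Lower bounds}\label{sec:low}

We first turn an uncontrolled diffusion with a steep value function into a control problem whose MDP can be solved exactly. We then apply the construction to a maze and to the line. Throughout, $\sigma=I_d$ and $u=(\alpha,w)\in U=[0,1]^2$.

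\subsection{Problems with a prescribed discrete solution}
Let $1\le L\le1/h$ and $\eps:=hL$. A \emph{base system of slope $L$} consists of smooth functions $\Phi\in C_b^2$ and $\chi$, and smooth vector fields $b_0,\psi,\bn$, with the following properties.
\begin{enumerate}
\item[(B1)] With $\cL_0:=\frac12\Delta+b_0\cdot\nabla$ and $r_0:=(\beta-\cL_0)\Phi$, the $C^3$ norms of $b_0$, $\psi$ and $r_0$ are at most $C$. Also $\psi\cdot\nabla\Phi=0$.
\item[(B2)] $0\le\chi\le e^{-1}$, and $|\nabla^j\chi|\le C\chi|\ln\chi|^{2j}$ on $\{\chi>0\}$ for $j\le3$.
\item[(B3)] $\bn$ is defined near the support of $\chi$, has $C^3$ norm at most $C$, and $\bn\cdot\nabla\Phi=L$.
\end{enumerate}
Condition (B2) holds for a sum of disjointly supported \emph{bumps} $\exp(-1/(1-|x-x_0|^2/s^2))$ with radii $s\ge c$. In this section, constants depend only on $d$ and on the constants in (B1)--(B3). In our applications the latter depend only on $d$.

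We also need a frequency $k$, which must lie in $(2\uppi/R)\Z$ if $R<\infty$. Let $k_0\ge1$ be a large constant to be fixed later. For $L\ge4k_0^2$ and $R\ge2\uppi$ we choose
\[
k\in[k_0,2k_0]\ \text{ if }\lambda\le|\ln h|^{-2},\qquad k\in[\tfrac12\sqrt L,\sqrt L]\ \text{ otherwise}.
\]
In both cases $k\ge k_0$, and the amplitude $A:=L/k^2$ satisfies
\begin{equation}\label{eq:A}
A\ge1,\qquad \lambda\ln^2(2A/\lambda)\le C .
\end{equation}
Indeed, $A\le1/h$ in the first case and $A\le4$ in the second. The constants in \eqref{eq:A} and in the next proposition do not depend on $k_0$.

\begin{proposition}[Tracking a moving phase]\label{prop:track}
For every base system there are a smooth drift $b$ and a reward $r$ satisfying {\rm(H2)} with $M=C$, such that $\|b(\cdot,u)\|_{C^3}\le Ck$ and $V_h=\Phi$. Moreover, to each measurable $\theta:\T_R\to[0,1]$ corresponds a policy $\pi^\theta$, with $\pi^0=\pi_h^*$, such that $b^{\pi^\theta}=b_0+\theta\psi/3$ and
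\begin{equation}\label{eq:gain}
\beta(V[\pi^\theta]-V_h)(x)\ge\int\big(Z_0+\theta Z_1-\tfrac13\lambda\theta^2\big)\,d\mu_x^{\pi^\theta},
\end{equation}
with equality for $\theta=0$. Here $Z_0$, $Z_1$ and $Z_2:=r^{\pi^1}-r^{\pi^0}$ are continuous functions, independent of $\theta$, with
\begin{equation}\label{eq:Z}
Z_i\ge c\eps\one_{\{\chi\ge e^{-2}\}}-C\eps/k\quad(i=0,1,2),\qquad |Z_0|\le C\eps\one_{\{\chi>0\}}+C\eps/k .
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step 1.} We define the problem. For $z\ge0$ let
\[
\Lambda(z):=\ln\int_0^1e^{z\cos2\uppi\alpha}\,d\alpha,\qquad m:=\Lambda',\qquad S(z):=zm(z)-\Lambda(z).
\]
The function $m$ increases strictly from $0$ to $1$. Its derivatives are cumulants of $\cos2\uppi\alpha$ under the density $e^{z\cos2\uppi\alpha-\Lambda(z)}$. Under this density, the $j$th moment of $1-\cos2\uppi\alpha$ is at most $C_j(1+z)^{-j}$, by comparison with Gaussian integrals. Since $S'=zm'$, we get
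\begin{equation}\label{eq:m}
|m^{(j)}(z)|\le C(1+z)^{-j-1}\ \ (j=1,2,3),\qquad 0\le zS'(z)\le C\min\{z^2,1\}.
\end{equation}
Set
\[
\varrho:=\frac1h\int_0^he^{-(\beta+k^2/2)t}\,dt,\qquad a:=A(1+w)\chi(x),\qquad z:=\varrho a/\lambda,\qquad \vartheta:=kx_1-2\uppi\alpha .
\]
Since $k\ge1$ and $hk^2\le1$, we have $\varrho\ge c$ and $(1-\varrho)A\asymp hk^2A=\eps$. Define
\begin{gather*}
q:=a\,(\cos\vartheta-m(z)),\qquad b:=b_0+(2w-1)\psi+\frac qL\,\bn,\\
\pi^0:=e^{z\cos\vartheta-\Lambda(z)},\qquad r:=\lambda\ln\pi^0+\frac{\Phi-T_h^u\Phi}{h}.
\end{gather*}
For each $(x,w)$ we have $\int\pi^0d\alpha=1$ and $\int q\pi^0d\alpha=0$. By the choice of $r$, the pair $(\Phi,\pi^0)$ solves \eqref{eq:bellman}. So $V_h=\Phi$ and $\pi_h^*=\pi^0$.

By \eqref{eq:m}, the $j$th derivative of $t\mapsto t\,m(\varrho t/\lambda)$ is bounded by $Ct^{1-j}$ for $j\le3$. With (B2), this shows that $a$ and $am(z)$ have $C^3$ norms at most $CA$ in $(x,w)$. Hence the derivatives of $q/L$ of order $j\le3$ are bounded by $Ck^{j-2}$. This proves the claims about $b$.

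\smallskip
\noindent{\bf Step 2.} We compute the effect of holding the action. Let $\cK^u:=\frac1h\int_0^hT_t^u\,dt$, acting in $x$ with $u$ frozen. By (B1) and (B3), $(\cL^u-\beta)\Phi=q-r_0$. Therefore
\begin{equation}\label{eq:zeta}
\zeta:=r-\lambda\ln\pi^0+(\cL^u-\beta)\Phi=(I-\cK^u)(q-r_0).
\end{equation}
We claim that
\begin{equation}\label{eq:xi}
\zeta=(1-\varrho)a\cos\vartheta+\xi,\qquad |\xi|\le C\eps/k,\qquad \Lip(\xi)\le C\eps,
\end{equation}
where Lipschitz constants are taken in $(x,u)$. Since $b$ is Lipschitz and the noise is additive, synchronous coupling shows that $(x,u)\mapsto P_s^u[f(\cdot,u)](x)$ has Lipschitz constant at most $C\Lip(f)$ for $s\le1$.

For $g:=a\cos\vartheta$ we have
\[
f:=(\cL^u+\tfrac12k^2)g=\tfrac12\Delta a\cos\vartheta-k\,\partial_1a\sin\vartheta+b\cdot\nabla g .
\]
Thus $|f|\le CAk$ and $\Lip(f)\le CAk^2$. Moreover,
\[
P_t^ug=e^{-k^2t/2}g+\int_0^te^{-k^2(t-s)/2}P_s^uf\,ds .
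\]
So $\cK^ug-\varrho g$ is bounded by $ChAk=C\eps/k$, and its Lipschitz constant is at most $ChAk^2=C\eps$.

For $g_1:=am(z)+r_0$, the function $(\cL^u-\beta)g_1$ and its Lipschitz constant are bounded by $CA$. So $\cK^ug_1-g_1$ and its Lipschitz constant are bounded by $ChA\le C\eps/k$. Since $q-r_0=g-g_1$, this proves \eqref{eq:xi}.

\smallskip
\noindent{\bf Step 3.} We check the bounds on the reward. In \eqref{eq:zeta} and \eqref{eq:xi} the terms containing $a\cos\vartheta$ cancel, and
\begin{equation}\label{eq:r}
r=r_0+\lambda S(z)+\zeta_0+\xi,\qquad \zeta_0:=(1-\varrho)\,a\,m(z).
\end{equation}
The $C^1$ norm of $\zeta_0$ is at most $C\eps\le C$. By \eqref{eq:m}, (B2) and $z\le2A\chi/\lambda$,
\[
0\le\lambda S(z)\le C\lambda\ln(2A/\lambda),\qquad
|\nabla_{x,w}\,\lambda S(z)|\le C\lambda\min\{z^2,1\}|\ln\chi|^2\le C\lambda\ln^2(2A/\lambda).
\]
By \eqref{eq:A}, both $r$ and its Lipschitz constant are bounded by $C$.

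\smallskip
\noindent{\bf Step 4.} We define the competing policies by $\pi^\theta:=(1+\theta(x)(2w-1))\,\pi^0$. Since $\int_0^1(2w-1)^2dw=\frac13$, we have $b^{\pi^\theta}=b_0+\theta\psi/3$ and $\KL(\pi^\theta\|\pi^0)\le\theta^2/3$. For $\pi=\pi^\theta$, averaging \eqref{eq:zeta} gives
\[
r^\pi-\lambda\cH^\pi-(\beta-\cL^\pi)\Phi=\zeta^\pi-\lambda\KL(\pi\|\pi^0).
\]
With \eqref{eq:dynkin}, this proves \eqref{eq:gain} for
\[
Z_i:=\int_U(2w-1)^i\zeta\pi^0\,du=\int_0^1(2w-1)^i\zeta_0\,dw+O(\eps/k),\qquad i=0,1 .
\]
Both $\zeta_0$ and $\partial_w\zeta_0$ are at least $(1-\varrho)A\chi\,m(z)\ge0$. Where $\chi\ge e^{-2}$ we have $z\ge c$, because $A\ge1\ge\lambda$, so this lower bound is at least $c\eps$. Also $\zeta_0=0$ where $\chi=0$. This proves \eqref{eq:Z} for $Z_0$ and $Z_1$. The bound for $Z_2=\int_U(2w-1)r\pi^0du$ follows in the same way from \eqref{eq:r}, because $S(z)$ is nondecreasing in $w$.
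\end{proof}

\subsection{A space-filling maze}
We need a corridor of length $cR^d$ in $\T_R$. A bounded drift cannot make a thin wall impenetrable, so parts of the corridor that are far apart along it must also be well separated in space. The next lemma achieves this while using a fixed fraction of the volume.

\begin{lemma}[A Peano path with gaps]\label{lem:peano}
For every $n\ge0$ there is a nearest-neighbour path $y_1,y_2,\dots$ in $\Z^d\cap[0,4\cdot3^n]^d$, with at least $3^{nd}$ vertices, such that
\begin{equation}\label{eq:peano}
|i-j|\le|y_i-y_j|_1^{4d}\qquad\text{for all }i,j,
\end{equation}
where $|\cdot|_1$ is the $\ell^1$ norm.
\end{lemma}

\begin{proof}
We maintain a lattice box and a self-avoiding path inside it, running from the lowest corner to the opposite corner. Initially both are a single point. In round $t=1,\dots,n$ we perform the following operation for each coordinate $l=1,\dots,d$ in turn.

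Place three translates of the box in a row in direction $e_l$, with gaps of length $2^t$. Put a copy of the path in each, reflecting the middle copy in every coordinate other than $l$. The end of one copy and the start of the next then differ by $2^te_l$. Join them by a straight segment.

The new path is self-avoiding, joins the required corners, and has at least three times as many vertices. After round $t$ the box is a cube of side $4(3^t-2^t)$. So during round $t$ the path has at most $(4\cdot3^t)^d\le(2^t)^{4d}$ vertices.

We check that the operation preserves \eqref{eq:peano}. If the $l$th coordinates of two vertices differ by at least $2^t$, then \eqref{eq:peano} follows from the last count. Otherwise the part of the path between them contains no complete joining segment. It then consists of at most one piece of a copy and at most two pieces of the adjacent segments. These segments leave the box of the copy at opposite corners and point outward. Hence the $\ell^1$ distance between the two vertices is the sum of the $\ell^1$ distances across the pieces. Each piece satisfies \eqref{eq:peano}, and $s\mapsto s^{4d}$ is superadditive.
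\end{proof}

\begin{lemma}[The maze]\label{lem:maze}
There is $L_0=L_0(d)$ such that the following holds. Let $8\cdot3^n\le R<\infty$, and let $L$ be an integer with $L_0\le L\le\min\{3^{nd},\beta^{-1/2},1/h\}$. Then there is a base system of slope $L$ on $\T_R$, with $\psi=0$, such that $\cL_0$ has an invariant probability density $p$ with $\int_{\{\chi\ge e^{-2}\}}p\ge c$. All constants depend only on $d$.
\end{lemma}

\begin{proof}
{\bf Step 1.} We construct the drift and the reward. Take the first $L$ vertices from Lemma \ref{lem:peano}. They lie in $[0,R/2]^d$, so their distances in $\T_R$ and in $\R^d$ agree. Let $p_i$ be the periodization of the probability density proportional to $\exp(-\sqrt{1+|x-y_i|^2})$. Then $|\nabla^jp_i|\le C_jp_i$ for all $j$. Put
\[
p:=\frac1L\sum_ip_i,\qquad b_0:=\tfrac12\nabla\ln p,\qquad f_i:=\frac1L\Big(i-\frac{L+1}2\Big),\qquad r_0:=\frac{\sum_if_ip_i}{\sum_ip_i}.
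\]
The functions $b_0,r_0$ and their derivatives of each order are bounded independently of $L$ and $R$. The operator $\cL_0$ is symmetric in $L^2(p\,dx)$.

Let $\mathbf i$ be uniform on $\{1,\dots,L\}$, and let $Y$ have density $p_{\mathbf i}$. Then $r_0(Y)=\E[f_{\mathbf i}\,|\,Y]$. If $y_{\mathbf j}$ is a vertex nearest to $Y$, then $|y_{\mathbf i}-y_{\mathbf j}|\le2|Y-y_{\mathbf i}|$. By \eqref{eq:peano},
\[
\E\Var(f_{\mathbf i}\,|\,Y)\le\E(f_{\mathbf i}-f_{\mathbf j})^2\le CL^{-2}\,\E|Y-y_{\mathbf i}|^{8d}\le CL^{-2}.
\]
The gradient $\nabla r_0(Y)$ is the conditional covariance of $f_{\mathbf i}$ and the bounded vector $\nabla\ln p_{\mathbf i}(Y)$. Also $\E f_{\mathbf i}^2=(1-L^{-2})/12$. For $L\ge L_0$ we obtain
\begin{equation}\label{eq:r0}
\int|\nabla r_0|^2p\le CL^{-2},\qquad \int r_0^2\,p\ge\tfrac1{20}.
\end{equation}

\noindent{\bf Step 2.} We show that the value function is steep. Let $\Phi$ be the smooth solution of $(\beta-\cL_0)\Phi=r_0$ on $\T_R$, and let $\Phi_i:=\int\Phi p_i$. Since $p_{i+1}$ is a unit translate of $p_i$, we have $|\Phi_{i+1}-\Phi_i|\le C\int|\nabla\Phi|p_i$. Since $\sum_if_i=0$ and $|f_i|\le1$,
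\begin{equation}\label{eq:energy}
\mathcal D:=\int\big(\beta\Phi^2+\tfrac12|\nabla\Phi|^2\big)p=\int r_0\Phi\,p=\frac1L\sum_if_i(\Phi_i-\Phi_1)\le CL\int|\nabla\Phi|\,p .
\end{equation}
On the other hand, \eqref{eq:r0}, the Cauchy--Schwarz inequality and $\beta\le L^{-2}$ give
\[
\tfrac1{20}\le\int r_0^2\,p=\int\big(\beta\Phi r_0+\tfrac12\nabla\Phi\cdot\nabla r_0\big)p\le CL^{-1}\sqrt{\mathcal D}.
\]
Combining this with \eqref{eq:energy}, we find
\begin{equation}\label{eq:steep}
\int|\nabla\Phi|\,p\ge cL,\qquad \int|\nabla\Phi|^2p\le CL^2 .
\end{equation}

\noindent{\bf Step 3.} We choose $\chi$ and $\bn$. Partition $\T_R$ into congruent cubes $K$ of side between $1$ and $2$. Let $K^*$ be the concentric cube three times as large; $p$ is comparable to a constant on it. Let $g_K$ be the mean of $|\nabla\Phi|$ on $K$, let $G_K^2$ be the mean of $|\nabla\Phi|^2$ on $K^*$, and let $p_K:=\int_Kp$. Then $g_K\le CG_K$, and \eqref{eq:steep} gives
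\[
\sum_Kp_Kg_K\ge c_1L,\qquad \sum_Kp_KG_K^2\le CL^2 .
\]
The cubes with $g_K<c_1L/4$ contribute at most $c_1L/4$ to the first sum. So do the cubes with $G_K>C_1L$, if $C_1$ is large. Call the other cubes good. Their total $p$-mass is at least $c$.

Let $\bar\Phi$ be the mean of $\Phi$ on $K^*$. Then $(\beta-\cL_0)(\Phi-\bar\Phi)=r_0-\beta\bar\Phi$ and $|\beta\bar\Phi|\le1$. Interior elliptic estimates and the Poincar\'e inequality give $\|\nabla\Phi\|_{C^3(K)}\le C(1+G_K)$, which is at most $CL$ on a good cube. Hence each good cube contains a ball of a fixed radius on which $|\nabla\Phi|\ge cL$. On these balls set $\bn:=L\nabla\Phi/|\nabla\Phi|^2$. Let $\chi$ be the sum of the concentric bumps of half the radius. Then (B1)--(B3) hold, and $\int_{\{\chi\ge e^{-2}\}}p\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}{\rm(a)}]
If $R=\infty$, we use periodic data of period $\beta^{-1/2}$, which does not change $\ell$. So assume $R<\infty$. Let $n$ be the largest integer with $8\cdot3^n\le R$, and let $L$ be the integer part of $\min\{3^{nd},\beta^{-1/2},1/h\}$. Then $\eps=hL\ge c\bar\delta$. By taking the constant $c$ in the theorem small, we can make $L$ as large as needed.

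Apply Proposition \ref{prop:track} to the maze. Fix $k_0$ so large that \eqref{eq:Z} gives $\int Z_i\,p\ge c_2\eps$ for $i=0,1,2$, with $c_2>0$. Every $\pi^\theta$ has drift $b_0$, so $\int\mu_x^{\pi^\theta}p(x)\,dx=p\,dx$. For constant $\theta$, integration of \eqref{eq:gain} against $p$ gives
\[
\beta\int(V[\pi_h^*]-V_h)\,p\ge c_2\eps,\qquad
\beta\int(V[\pi^\theta]-V[\pi_h^*])\,p\ge c_2\theta\eps-\tfrac13\lambda\theta^2 .
\]
Likewise $\beta\int(v[\pi^1]-v[\pi_h^*])\,p=\int Z_2\,p\ge c_2\eps$. Choose $\theta=\min\{1,c_2\eps/\lambda\}$. The three lower bounds follow, since $V$ and $v$ dominate the performance of every policy. If $\lambda\le|\ln h|^{-2}$, then $k\le2k_0$, and the $C^3$ norm of $b$ is bounded.
\end{proof}

\subsection{A single decision on the line}
In the maze, a better policy pays an entropy cost at all times. On the line we arrange that it pays only once, when it chooses between two half-lines. This replaces $\lambda$ by $\beta\lambda$.

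\begin{proof}[Proof of Theorem \ref{thm:lower}{\rm(b)}]
We may take $d=1$, since the other coordinates can be left as independent Brownian motions. Let $D:=\beta^{-1/2}$ and $L:=\min\{D,1/h\}$, so that $\eps=\bar\delta$.

\smallskip
\noindent{\bf Step 1.} We define the base system. Let $b_0$ be smooth and odd, with $C^3$ norm at most $C$. We require that $b_0=\tanh x$ on $[0,D]$, $b_0\ge0$ on $[D,D+1]$, and $b_0=0$ on $[D+1,\infty)$. Fix $\phi\in C_c^\infty((2,7))$ with $\phi'=1$ on $[3,6]$, and set $\Phi(x):=LD\,\phi(x/D)$. Then
\[
r_0(x)=\frac LD\big(\phi-\tfrac12\phi''\big)(x/D).
\]
Let $\chi$ be the bump with centre $9D/2$ and radius $D$, and let $\bn=1$. Fix $\psi\in C_c^\infty((-2,2))$ with $\psi=1$ on $[-1,1]$. Then (B1)--(B3) hold, and we apply Proposition \ref{prop:track}.

\smallskip
\noindent{\bf Step 2.} The function $E:=V[\pi_h^*]-V_h$ is the bounded solution of $(\beta-\cL_0)E=Z_0$. We show that it is steep near $0$. Since $b_0$ is odd, $E(x)-E(-x)$ vanishes at $0$ and solves the same equation with source $Z_0(x)-Z_0(-x)$. By \eqref{eq:Z}, on $(0,\infty)$ this source is at least $c\eps\one_{[4D,5D]}-C\eps/k$.

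Start the $\cL_0$-diffusion at $D$. Its drift is nonnegative until it hits $0$. By comparison with Brownian motion, with probability at least $c$ it reaches $9D/2$ before hitting $0$ and before time $D^2$. With probability at least $c$ it then stays in $[4D,5D]$ for a further time $D^2=1/\beta$. For $k_0$ large, the Feynman--Kac formula gives
\[
E(D)-E(-D)\ge c\eps/\beta .
\]
By \eqref{eq:Z}, $|\cL_0E|=|\beta E-Z_0|\le C\eps$. On $[-D,D]$ this says that $|(E'\cosh^2x)'|\le C\eps\cosh^2x$. Hence $E'(x)=E'(0)\cosh^{-2}x+O(\eps)$ there. Integration gives $2E'(0)\tanh D\ge c\eps/\beta-C\eps D$. For small $\beta$ we conclude that
\[
\tfrac13E'+Z_1\ge c_3\eps/\beta\qquad\text{on }[-1,1],
\]
with $c_3>0$.

\smallskip
\noindent{\bf Step 3.} We improve the policy near $0$. Take $\theta=\theta_0\one_{[-1,1]}$ with $\theta_0:=\min\{1,c_3\eps/(\beta\lambda)\}$, and let $\mu:=\mu_0^{\pi^\theta}$. By \eqref{eq:dynkin}, $\beta E(0)=\int(Z_0-\frac13\theta E')\,d\mu$. Subtracting this from \eqref{eq:gain} gives
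\[
\beta(V[\pi^\theta]-V[\pi_h^*])(0)\ge\big(c_3\theta_0\eps/\beta-\tfrac13\lambda\theta_0^2\big)\,\mu([-1,1]).
\]
The drift is bounded, so $\mu([-1,1])\ge c\beta$. The right side is therefore at least $c\eps\theta_0\ge c\eps^2/(\eps+\beta\lambda)$. The $C^3$ bound follows as in part (a).
\end{proof}

\appendix

\section{An explicit example}\label{sec:fixed}

The failure beyond the horizon $h^{-2}$ already occurs, up to a logarithmic factor, for one fixed smooth problem. Let $d=1$, $U=[0,1]$, $\sigma=1$ and
\[
b(x,u):=\varsigma(u)\sin x-2/\uppi .
\]
Here $\varsigma:[0,1]\to[-1,1]$ is smooth and has mean zero. It equals $-1$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$. Let $r=r(x)$ be smooth and nondecreasing, with $r=0$ on $(-\infty,0]$ and $r=10$ on $[1,\infty)$. The largest available drift, $\bar b:=|\sin x|-2/\uppi$, has mean zero. A continuous controller can therefore just resist being carried to the left, and a sampled controller cannot.

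\begin{proposition}[Failure for fixed data]
There is $c>0$ with the following property. For all $h\in(0,c]$ and $\lambda\in(0,1]$ there is $x_0\in\R$ such that, whenever $0<\beta\le ch^2/\ln^2(h\lambda)$,
\[
\beta v(x_0)\ge\beta V(x_0)\ge2,\qquad \beta V_h(x_0)\le1,\qquad \beta V[\pi_h^*](x_0)\le\beta v[\pi_h^*](x_0)\le1 .
\]
\end{proposition}

\begin{proof}
Let $\varphi(x):=\int_0^x\exp(-2\int_0^y\bar b)\,dy$. Then $\varphi'$ is positive and periodic, and
\[
\cL^u\varphi=-\varphi'(x)\big(|\sin x|-\varsigma(u)\sin x\big)\le0 .
\]

\noindent{\bf Step 1.} Let $Y$ be the sampled process under any policy, started at $x$, and let $n:=\lceil1/h\rceil$. We claim that
\begin{equation}\label{eq:lag}
\E\,\varphi(Y_{nh})\le\varphi(x)-ch .
\end{equation}
Call step $j$ critical if $Y_{jh}$ is within $\sqrt h$ of $\uppi\Z$. Condition on a critical step and on its action $u$. For each $t\in[h/2,h]$, with probability at least $c$ we have $|\sin Y_{jh+t}|\ge\sqrt h$ and $\varsigma(u)\sin Y_{jh+t}\le0$. So a critical step lowers the expectation of $\varphi$ by at least $ch^{3/2}$, and no step raises it.

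Let $Z$ be $\sqrt h$ times the number of critical steps $j<n$. Write $\E^0$ for the expectation after the drift is removed by Girsanov's theorem. For Brownian motion from any point, step $j\le n$ is critical with probability at most $C(1+j)^{-1/2}$. This probability is at least $c\sqrt h$ when $jh\in[\frac12,1]$. With the Markov property, we get $\E^0Z\ge c$ and $\E^0Z^2\le C$. If $\mathcal E$ is the Girsanov density, H\"older's inequality gives
\[
\E^0Z\le(\E Z)^{1/2}(\E^0Z^2)^{1/4}(\E^0\mathcal E^{-2})^{1/4}.
\]
Hence $\E Z\ge c$, which proves \eqref{eq:lag}.

\smallskip
\noindent{\bf Step 2.} We show that the discrete optimal policy is nearly uniform far to the left. The increments of $\varphi(Y)$ over times at most $2$ have uniformly bounded exponential moments. For $\theta:=c'h$ with $c'$ small, Taylor's formula and \eqref{eq:lag} give
\[
\E\,e^{\theta\varphi(Y_{nh})}\le(1-c\theta h+C\theta^2)\,e^{\theta\varphi(x)}\le(1-ch^2)\,e^{\theta\varphi(x)} .
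\]
We have $0\le r\le10e^{\theta\varphi}$, and the uniform policy has no entropy cost. Summing over blocks of $n$ steps gives $0\le V_h\le Ch^{-2}e^{\theta\varphi}$ for every $\beta$. Hence $V_h$ and $T_h^uV_h$ are at most $Ch^{-2}e^{-ch|x|}$ for $x\le0$.

Put $x_1:=Ch^{-1}|\ln(h\lambda)|$ with $C$ large. For $x\le-x_1$, both functions lie in $[0,\lambda h/10]$. By \eqref{eq:bellman}, $e^{-1/10}\le\pi_h^*\le e^{1/10}$ there, so the drift $b^{\pi_h^*}$ is at most $-\frac12$. Let $x_0:=-x_1-3$. Under $\pi_h^*$, the process $e^{X_t}$ is a supermartingale until $X$ reaches $-x_1$. From $x_0$ this happens with probability at most $e^{-3}$. Thus $\beta v[\pi_h^*](x_0)\le10e^{-3}\le1$. Also $\beta V_h(x_0)\le1$.

\smallskip
\noindent{\bf Step 3.} Consider the policy that is uniform on $[\frac23,1]$ where $\sin x\ge0$, and uniform on $[0,\frac13]$ elsewhere. It has drift $\bar b$ and $\cH^\pi=\ln3$. Under it, $\varphi(X_t)$ is a martingale with bracket $\int_0^t\varphi'(X_s)^2ds$, and $X$ modulo $\uppi$ is uniformly ergodic. By the martingale central limit theorem, $(\varphi(X_t)-\varphi(X_0))/\sqrt t$ converges in law to a nondegenerate centred Gaussian, uniformly in $X_0$.

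Hence $\mu_{x_0}^\pi([1,\infty))\ge\frac25$ once $\sqrt\beta\,(1+|x_0|)$ is small enough, which our assumption on $\beta$ ensures. It follows that $\beta V(x_0)\ge4-\ln3\ge2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMK} M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Mach. Learn.}, 91:325--349, 2013.

\bibitem{BK} E. Bayraktar and A. D. Kara. Approximate Q-learning for controlled diffusion processes and its near optimality. arXiv:2203.07499.

\bibitem{BKPY} E. Bayraktar, A. D. Kara, S. Pradhan and S. Y\"uksel. Reinforcement learning for discounted and ergodic control of diffusion processes. arXiv:2603.13155.

\bibitem{BHX} J. Blanchet, L. Hao and R. Xu. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.

\bibitem{Fri} A. Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

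\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, second edition, 1983.

\bibitem{JPR} E. R. Jakobsen, A. Picarelli and C. Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. \emph{Electron. Commun. Probab.}, 24, 2019.

\bibitem{JOZ} Y. Jia, D. Ouyang and Y. Zhang. Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. arXiv:2503.09981.

\bibitem{Kry80} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{Kry99} N. V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. \emph{Electron. J. Probab.}, 4(2), 1999.

\bibitem{MPZ} S. Menozzi, A. Pesce and X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations}, 272:330--369, 2021.

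\bibitem{NHR} A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. In \emph{Proc. ICML}, 1999.

\bibitem{OC} C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.}, 65:109--120, 1993.

\bibitem{Osg} W. F. Osgood. A Jordan curve of positive area. \emph{Trans. Amer. Math. Soc.}, 4:107--112, 1903.

\bibitem{PZZ} H. Pham, Y. P. Zhang and Y. Zhu. Discretization error from regularized reinforcement learning to continuous-time stochastic control. arXiv:2604.21179.

\bibitem{PY} S. Pradhan and S. Y\"uksel. Discrete-time approximations of controlled diffusions with infinite horizon discounted and average cost. arXiv:2502.05596.

\bibitem{TZZ} W. Tang, Y. P. Zhang and X. Y. Zhou. Exploratory HJB equations and their convergence. \emph{SIAM J. Control Optim.}, 60:3191--3216, 2022.

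\bibitem{TVW} E. Thiede, B. Van Koten and J. Weare. Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431.

\bibitem{WZZ} H. Wang, T. Zariphopoulou and X. Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. \emph{J. Mach. Learn. Res.}, 21:1--34, 2020.

\bibitem{ZZZ} Y. Zhu, Y. P. Zhang and H. Zhang. Optimal-PhiBE: a PDE-based model-free framework for continuous-time reinforcement learning. arXiv:2506.05208.

\bibitem{Zuc} D. Zuckerman. Markov chain robustness. In \emph{Proc. ITCS}, LIPIcs 362, Article 118, 2026.

\end{thebibliography}
\end{document}
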